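# One Qubit Goes All the Way: Polylogarithmic Regret in Reinforcement Learning without Offline Phases or Inverse Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known quantum algorithms that learn Markov Decision Processes (MDPs) with $\operatorname{poly}\log T$ regret run the environment backwards and rely on regret-free offline phases. Ambainis, Doriguello, and Lim asked whether such regret is possible in a meaningful model with no offline phase. We show that it is, even if every transition is measured and none is ever undone. In our model the transition oracle is applied once per step, at the current state, and its measured output is the next state. States, actions, and rewards are classical. The agent's only quantum freedom is to prepare the register that the oracle writes on. With a single qubit of memory, we obtain $\operatorname{poly}(S,A,\log T)$ regret, up to the horizon or span factor, for finite-horizon, discounted, and weakly communicating average-reward MDPs. In expectation only polylogarithmically many transitions are altered. If all transition probabilities are bounded away from zero, the whole trajectory can be made statistically indistinguishable from an ordinary one. We also prove that the regret is $\Omega(\sqrt T)$ if the qubit is removed or the register must be blank.

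## 1 Introduction

In reinforcement learning (RL), an agent tries to collect reward in an environment whose dynamics it does not know. The standard model is an MDP $\langle\mathcal S,\mathcal A,p,r\rangle$ with $S$ states, $A$ actions, a known reward function $r:\mathcal S\times\mathcal A\to[0,1]$, and unknown transition probabilities $p(\cdot|s,a)$ [2]. Classically, the worst-case regret after $T$ steps grows as $\sqrt T$ [3].

Quantum amplitude estimation [12] suggests that $\operatorname{poly}\log T$ regret should be possible, and several works state such bounds [8–10]. Ambainis, Doriguello, and Lim [1] identified two difficulties with them. Coherent interaction puts rewards in superposition, so the meaning of regret becomes unclear. Amplitude estimation also needs the inverse of the transition oracle, which has no counterpart in online learning. They avoid both difficulties by granting the agent regret-free offline phases with a simulator, and argue that the earlier works need such phases too. Their main open question is whether a meaningful quantum RL model without offline phases can achieve $\operatorname{poly}\log T$ regret.

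In this work we answer this question with a model in which neither difficulty arises. The agent follows one classical trajectory, forwards in time, and is charged for every oracle call. We first show that transition probabilities can be estimated with error $\widetilde O(1/n)$ from $n$ *measured* transitions, while barely changing their distribution (Result 1). We then derive regret bounds in the three settings of [1] (Results 2–4), show when the change can be made undetectable (Result 5), and prove that the resources we use are necessary (Result 6).

### 1.1 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$, and $qf=\sum_s q(s)f(s)$ for a distribution $q$ and a function $f$. The norm $\|\cdot\|_2$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The span of $f$ is $\operatorname{sp}(f)=\max f-\min f$.

**Quantum Preliminaries:** The transition oracle of [1, 8] acts as
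$$\mathcal Q_p:|s,a\rangle|\bar0\rangle\mapsto\sum_{s'}\sqrt{p(s'|s,a)}\,|s,a\rangle|s'\rangle .$$
We assume that it uses $s$ and $a$ only as controls, so that $\mathcal Q_p=\sum_{s,a}|s,a\rangle\langle s,a|\otimes U_{s,a}$. Nothing is assumed about the action of $U_{s,a}$ on inputs orthogonal to the *blank* $|\bar0\rangle$.

Applying $U_{s,a}$ and reading off the next state is a projective measurement of the input, and this is all we use. An environment is thus a family of unknown projective measurements $(\Pi^{s,a}_{s'})_{s'\in\mathcal S}$ on $\mathbb C^D$ with
$$p(s'|s,a)=\langle\bar0|\Pi^{s,a}_{s'}|\bar0\rangle .$$
For the oracle above, $D=S$. We allow any $D\ge S\ge2$, which covers oracles with a garbage register.

**MDP Preliminaries:** For horizon $H$, let $V_i^\pi$ and $V_i^*$ be the value of a policy $\pi$ and the optimal value from step $i$ onwards. For a discount factor $\gamma$, let $\Gamma=(1-\gamma)^{-1}$, and let $V^{\pi,\gamma}$ and $V^{*,\gamma}$ be the value of a stationary policy and the optimal value. A weakly communicating MDP has an optimal gain $g^*$ and an optimal bias $h^*$ for which the gaps
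$$\Delta(s,a):=g^*+h^*(s)-r(s,a)-p(\cdot|s,a)h^*$$
satisfy $\min_a\Delta(s,a)=0$ for all $s$ [2]. As in [1], a bound $\Lambda\ge\max\{1,\operatorname{sp}(h^*)\}$ is known. We normalise $h^*$ to lie in $[0,\Lambda]^{\mathcal S}$.

## 2 Estimating transition probabilities from measured transitions

Fix one state-action pair, with measurement $(\Pi_j)_{j\in\mathcal S}$ and $p_j=\langle\bar0|\Pi_j|\bar0\rangle$. In one *use*, we submit a $D$-dimensional register, called the *probe*, and receive only the outcome $j$. The *distortion* of a use is the $\ell_1$-distance between $p$ and the law of the outcome conditioned on the classical past.

Without entanglement, measurement tomography has error of order $1/\sqrt n$ [19]. Entangled probes are known to help in discriminating and learning projective measurements [16–18]. Error $O(1/n)$ without inverses is also known for unitaries and state preparation when the output is returned unmeasured [14, 15], although not independently of the dimension [13]. These protocols place no constraint on the law of the outcomes. For us the outcomes are the states that the agent moves to, so they must follow the very distribution $p$ that is being learned.

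**Result 1.** *Let $\delta\in(0,\frac12)$ and $\varepsilon_\ell:=\min\{2,6D2^{-\ell}\}$. There is a procedure with one qubit of memory that runs in rounds $\ell=0,1,2,\dots$, holds a probability vector $\widehat p$ that changes only between rounds, and has the following properties.*

* *(a) Round $\ell$ always makes $N_\ell\ge2^{\ell-1}$ uses, where $N_0=O(D^4\log\frac D\delta)$ and $N_\ell\,\varepsilon_\ell=O(D^3\log\frac D\delta)$ for $\ell\ge1$.*
* *(b) If no earlier round has failed, a round fails with probability at most $\delta$. Whether a failure has occurred is determined by $\Pi$ and the classical past. Until the first failure, $\|\widehat p-p\|_1\le\varepsilon_\ell$ throughout round $\ell$, and every use in round $\ell$ has distortion at most $\varepsilon_\ell$.*
* *(c) Each round has a dummy version that needs no quantum memory and yields no new estimate. Its sequence of outcomes has exactly the same law as that of the real round, and (a) and (b) apply to it.*

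*Proof.* See Appendix A. ∎

The idea is visible for a qubit. Let $U$ be a rotation by $\theta$, so that $p_1=\sin^2\theta$. The states $(|0\rangle\pm i|1\rangle)/\sqrt2$ are eigenvectors of $U$ with eigenvalues $e^{\mp i\theta}$, and both give a uniformly random outcome. Let a memory qubit in the state $|+\rangle$ control which of the two is submitted. The outcome $j$ reveals nothing about the control, so the memory stays coherent and gains the relative phase $(-1)^je^{2i\theta}$. After $n$ uses and sign corrections, it carries the phase $2n\theta$. If $p_1\approx\frac12$, the outcomes also look like ordinary transitions.

In general, write $\Pi_j=U^\dagger P_jU$, where the $P_j$ are coordinate projectors. Every state $U^\dagger\big(\sum_je^{i\phi_j}P_j\big)U|\bar0\rangle$ has exactly the outcome law $p$. We cannot prepare these states, but we can approximate them using the current estimate of $U$. The memory qubit chooses between two such approximations, and the phase it accumulates measures the error of the estimate. A better estimate then gives probes with smaller distortion, and we iterate. The scheme of halving the error in each round follows Haah, Kothari, O'Donnell, and Tang [14].

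The main obstacle is that some $p_j$ may be tiny or zero. Probes with small distortion hardly explore the corresponding directions, so the error there cannot be reduced at the same rate as elsewhere. We therefore track the error in a norm weighted by $p$. This norm controls the distortion, can be halved by low-distortion probes, and is submultiplicative, which controls the second-order terms.

## 3 Online learning of MDPs

We measure performance by the expected regrets
$$\operatorname{Regret}_H(T):=\mathbb E\sum_{k=1}^{T/H}\big(V_1^*-V_1^{\pi^{(k)}}\big)(s_1^{(k)}),\qquad \operatorname{Regret}^\gamma_\infty(T):=\mathbb E\sum_{t=1}^T\big(V^{*,\gamma}-V^{\pi_t,\gamma}\big)(s_t),$$
$$\operatorname{Regret}_\infty(T):=\mathbb E\sum_{t=1}^T\Delta(s_t,a_t).$$
Here $\pi^{(k)}$ is the policy in episode $k$ and $\pi_t$ is the decision rule at step $t$. The first two are the expectations of the quantities bounded in [1]. In the standard RL model, the third differs from $Tg^*-\mathbb E\sum_tr(s_t,a_t)$ by at most $\Lambda$. We bound that quantity as well.

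Classically, all three regrets are of order $\sqrt T$ [3–6]. Quantum bandits with coherent access to a reward oracle and its inverse have regret of order $\log T$ [7, 11]. Without coherent access to the randomness, no speedup is available in the bandit models of [20, 21]. Polylogarithmic regret without inverses is known for learning pure states [22] and for noiseless phase control [23], where the noise vanishes at the optimal action. That mechanism is absent in a general MDP. The fully coherent framework of [24] gives convergence guarantees but no regret bounds. Table 1 lists the bounds for MDPs that we compare with.

### 3.1 Our RL model

The agent knows $\mathcal S,\mathcal A,r,D$, and $T\ge2$. Step $t$ proceeds as follows.

1. The agent observes $s_t$, chooses a classical action $a_t$, and receives $r(s_t,a_t)$.
2. The agent hands over a probe, which may be entangled with its memory.
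3. The environment applies $\mathcal Q_p$ once to $|s_t,a_t\rangle$ and the probe, measures the next state $s_{t+1}$, and destroys the probe.

There are no other oracle calls. The *quantum memory* of an agent is what it keeps coherently from one step to the next. If every probe is blank, this is the standard RL model.

A non-blank probe can change the law of the next state, and a meaningful model must account for this. The regrets above are sums of nonnegative terms computed in the true MDP, so favourable transitions cannot offset bad decisions. In addition, let $\mathcal F_t$ contain all classical information up to the hand-over at step $t$, including the agent's private coins and measurement results. Let $\widetilde p_t$ be the law of $s_{t+1}$ given $\mathcal F_t$, let $p_t:=p(\cdot|s_t,a_t)$, and define
$$b_t:=\|\widetilde p_t-p_t\|_1,\qquad\operatorname{Dist}(T):=\mathbb E\sum_{t=1}^Tb_t .$$
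Each transition can be coupled with a draw from $p_t$ so that the expected number of disagreements is $\operatorname{Dist}(T)/2$. **We require both the regret and $\operatorname{Dist}(T)$ to be polylogarithmic.** Our bounds are therefore unchanged if every altered transition is fined $H$, $\Gamma^2$, or $\Lambda$, respectively.

**Comparison with previous quantum RL models.** An offline phase in [1] provides free calls, inverse calls, calls at states of the agent's choice, superpositions over actions, and unmeasured outputs. Our agent has none of these. Ref. [1] also observes that amplitude estimation cannot be run on quantum samples gathered along a trajectory. Result 6(ii) confirms that no algorithm can obtain the speedup from such samples. Our upper bounds show that the trajectory nevertheless suffices once the *inputs* to successive calls are entangled.

### 3.2 Our regret bounds

---

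**Algorithm 1: Online learning from measured transitions**

Give each pair $(s,a)$ its own copy of the procedure of Result 1, with $\delta=T^{-2}$. Let $\widehat p(\cdot|s,a)$ be its estimate and $\varepsilon(s,a)$ the value $\varepsilon_\ell$ of its current round. For $t=1,\dots,T$:

1. Choose $a_t$ by the optimistic policy computed from $\widehat p$ and $\varepsilon$, as specified below for each setting.
2. Hand over the next probe of the copy for $(s_t,a_t)$, and give it $s_{t+1}$ as the outcome.
3. If this completes a round, *update* $\widehat p(\cdot|s_t,a_t)$ and $\varepsilon(s_t,a_t)$.

*One-qubit version.* Time is divided into epochs. At the start of an epoch, a *target* pair is drawn uniformly at random and every pair starts its current round afresh. The target runs the real round and all other pairs run dummy rounds. The epoch ends as soon as some pair completes its round. If that pair is the target, it is updated. All other work is discarded.

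---

The first version uses $SA$ qubits of memory. Define
$$B:=\begin{cases}SAD^3(D+\log T)\log(DT)&\text{with $SA$ qubits},\\ (SA)^3D^4\log T\,\log(DT)&\text{with one qubit.}\end{cases}$$
Let $e_t:=\varepsilon(s_t,a_t)$, let $N_{\rm up}$ be the number of updates, and let $\chi_t$ indicate that a failure occurred before step $t$.

**Lemma 1.** *In both versions, a failure occurs with probability at most $1/T$, and $\mathbb E\sum_te_t$, $\mathbb EN_{\rm up}$, and $\operatorname{Dist}(T)$ are $O(B)$. In the infinite-horizon settings, if $f_t:\mathcal S\to[-F,F]$ is $\mathcal F_t$-measurable and changes only at updates, then*
$$\Big|\mathbb E\sum_{t=1}^T\big(p_tf_t-f_t(s_t)\big)\Big|=O(FB).\tag{1}$$

*Proof.* The rest of the trajectory decides only when, and whether, a round makes its next use. An interleaved or abandoned round is therefore a prefix of the same round run in isolation. At most $T$ rounds make a use, so the failure probability is at most $T\delta=1/T$. Hence $\mathbb E\sum_t\chi_t\le1$.

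By Result 1(a), each pair is updated at most $\log_2T+2$ times. This bounds $N_{\rm up}$. With $SA$ qubits, summing $N_\ell\varepsilon_\ell$ over all pairs and all started rounds gives $\sum_te_t=O(B)$.

With one qubit, the choice of actions within an epoch depends neither on the target nor on measurements of the qubit. By Result 1(c), the trajectory of the epoch is then independent of the target, given the past. So an epoch that ends by time $T$ produces an update with probability exactly $1/(SA)$. The expected number of epochs is thus at most $1+SA\,\mathbb EN_{\rm up}=O((SA)^2\log T)$. Each epoch contains at most one round per pair and contributes $O(SAD^4\log(DT))$ to $\sum_te_t$. Hence $\mathbb E\sum_te_t=O(B)$.

By Result 1(b), $b_t\le e_t+2\chi_t$, which bounds $\operatorname{Dist}(T)$. Finally, $|p_tf_t-\mathbb E[f_t(s_{t+1})|\mathcal F_t]|\le Fb_t$. The sum $\sum_t(f_t(s_{t+1})-f_t(s_t))$ telescopes between updates and has absolute value at most $2F(N_{\rm up}+1)$. This gives (1). ∎

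The policies below follow the standard principle of optimism [3, 25, 26].

#### Finite-horizon MDPs

**Result 2.** *For every finite-horizon MDP, Algorithm 1 has $\operatorname{Regret}_H(T)=O(HB)$ and $\operatorname{Dist}(T)=O(B)$.*

*Proof.* At the start of each episode, set $\overline V_{H+1}=0$ and
$$\overline V_i(s)=\min\Big\{H,\ \max_a\big\{r(s,a)+\widehat p(\cdot|s,a)\overline V_{i+1}+H\varepsilon(s,a)\big\}\Big\},$$
and follow a policy $\pi$ attaining the inner maxima. Suppose no failure occurred before the episode. Backward induction gives $\overline V_i\ge V_i^*$. The functions $f_i:=\overline V_i-V_i^\pi$ thus lie in $[0,H]$, and the regret of the episode is at most $f_1$ at its initial state.

If step $t$ is the $i$-th of the episode and no update has yet occurred in the episode, then
$$f_i(s_t)\le p_tf_{i+1}+2He_t\le\mathbb E[f_{i+1}(s_{t+1})|\mathcal F_t]+2He_t+Hb_t .$$
Iterate this until the first update or the end of the episode. The remaining term is at most $H$ in the first case and zero in the second. Episodes that start after a failure contribute at most $1$ in expectation. The regret is therefore at most $H\,\mathbb E\big[\sum_t(2e_t+b_t)+N_{\rm up}\big]+1=O(HB)$. ∎

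#### Infinite-horizon discounted MDPs

**Result 3.** *For every discounted MDP, Algorithm 1 has $\operatorname{Regret}^\gamma_\infty(T)=O(\Gamma^2B)$ and $\operatorname{Dist}(T)=O(B)$.*

*Proof.* Initially and after each update, compute the fixed point of the monotone $\gamma$-contraction
$$\overline V(s)=\min\Big\{\Gamma,\ \max_a\big\{r(s,a)+\gamma\widehat p(\cdot|s,a)\overline V+\Gamma\varepsilon(s,a)\big\}\Big\}.$$
Let $\pi_t$ attain the inner maxima, and set $f_t:=\overline V-V^{\pi_t,\gamma}$, so that $|f_t|\le\Gamma$. If $\chi_t=0$, the contraction does not decrease $V^{*,\gamma}$, so $\overline V\ge V^{*,\gamma}$. Moreover, $f_t(s_t)\le\gamma p_tf_t+2\Gamma e_t$. Subtract $\gamma f_t(s_t)$ from both sides and multiply by $\Gamma$. Including the case $\chi_t=1$, we obtain
$$(V^{*,\gamma}-V^{\pi_t,\gamma})(s_t)\le\gamma\Gamma\big(p_tf_t-f_t(s_t)\big)+2\Gamma^2e_t+3\Gamma^2\chi_t .$$
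Now sum over $t$ and apply Lemma 1. ∎

#### Infinite-horizon undiscounted MDPs

**Result 4.** *For every weakly communicating MDP with $\operatorname{sp}(h^*)\le\Lambda$, Algorithm 1 has $\operatorname{Dist}(T)=O(B)$,*
$$\operatorname{Regret}_\infty(T)=O(\Lambda B),\qquad\text{and}\qquad\Big|Tg^*-\mathbb E\sum_{t=1}^Tr(s_t,a_t)\Big|=O(\Lambda B).$$

*Proof.* Initially and after each update, choose $(g,h)\in[0,1]\times[0,\Lambda]^{\mathcal S}$ with $g$ maximal subject to
$$g+h(s)\le\max_a\big\{r(s,a)+\widehat p(\cdot|s,a)h+\Lambda\varepsilon(s,a)\big\}\qquad\forall s,\tag{2}$$
and play the maximising actions. The feasible set is compact and contains $(0,0)$. If $\chi_t=0$, it contains $(g^*,h^*)$, so $g\ge g^*$ and
$$g^*-r(s_t,a_t)\le p_th-h(s_t)+2\Lambda e_t .$$
Set $f_t:=h-h^*$, so that $|f_t|\le\Lambda$. Since $\Delta\le2\Lambda$, in all cases
$$\Delta(s_t,a_t)\le p_tf_t-f_t(s_t)+2\Lambda e_t+4\Lambda\chi_t .$$
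Lemma 1 gives the regret bound. The last claim follows from $g^*-r(s_t,a_t)=\Delta(s_t,a_t)+p_th^*-h^*(s_t)$ and (1). ∎

Solving (2) with slack $1/T$ adds at most $2$ to the regret and takes time $\operatorname{poly}(S,A,\Lambda,T)$. For each multiple $g$ of $1/T$, start from $h\equiv\Lambda$. While some constraint is violated by more than $1/T$, lower that $h(s)$ by the amount of the violation, and reject $g$ if $h(s)<0$. If $g\le g^*$ and $\chi_t=0$, monotonicity preserves $h\ge h^*$, so $g$ is not rejected. Take the largest $g$ that is not rejected.

| Works | Offline phase | Inverse | Finite-horizon | Discounted | Undiscounted |
|---|---|---|---|---|---|
| Classical [4–6] | no | – | $\sqrt{HSAT}$ | $\sqrt{\Gamma^3SAT}$ | $\sqrt{\Lambda SAT}$ |
| [8] | implicit | yes | $H^3S^2A$ | – | – |
| [9] | implicit | yes | $H^2S^2A$ | – | – |
| [10] | implicit | yes | – | – | $\Lambda S^5A^4$ |
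| [1] | yes | yes | $\min\{H^{1.5}SA,H^2S\sqrt A\}$ | $\min\{\Gamma^{1.5}SA,\Gamma^3S\sqrt A\}$ | $\Lambda S\sqrt A$ |
| **This work, $SA$ qubits** | **no** | **no** | $HS^5A$ | $\Gamma^2S^5A$ | $\Lambda S^5A$ |
| **This work, one qubit** | **no** | **no** | $HS^7A^3$ | $\Gamma^2S^7A^3$ | $\Lambda S^7A^3$ |

*Table 1: Regret bounds up to logarithmic factors and lower-order terms, for $D=S$. "Implicit" follows the assessment in [1]. The row for [1] uses a linear offline budget. Its undiscounted bound needs a span-contraction assumption, which ours does not. Our dependence on $S$ and $A$ is worse than that of [1], whose model is much stronger.*

### 3.3 Hiding the distortion

When no transition is too unlikely, the distortion can be hidden by probing at secret random times, as in covert sensing [27].

**Result 5.** *Suppose $p(s'|s,a)\ge p_{\min}>0$ whenever $\Pi^{s,a}_{s'}\ne0$, with $p_{\min}$ known, and let $\nu\in(0,1)$. There is an agent with the same quantum memory that satisfies Results 2–4 with $B$ replaced by $B^2/(\nu^2p_{\min})$. The law of its entire trajectory $(s_1,a_1,s_2,a_2,\dots)$ is within total variation distance $\nu+1/T$ of the law of a trajectory of the true MDP under some history-dependent policy.*

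That policy may depend on the environment. Thus a test that accepts ordinary trajectories under every policy also accepts ours, up to error $\nu+1/T$, even if the tester knows $p$.

*Proof.* After choosing $a_t$, the agent tosses a private coin with heads probability $\lambda$. On heads it proceeds as in Algorithm 1. On tails it submits a blank and advances no round. The proof of Lemma 1 bounds the expected sum of $e_t$ over the heads steps by $O(B)$, so $\mathbb E\sum_te_t=O(B/\lambda)$. Results 2–4 follow with $B/\lambda$ in place of $B$.

Condition on the classical past before the coin toss, and suppose $\chi_t=0$. The law of $s_{t+1}$ is within $\lambda e_t$ of $p_t$ in $\ell_1$-norm and is supported where $p_t\ge p_{\min}$. Its relative entropy to $p_t$ is at most its $\chi^2$-divergence, and hence at most $\lambda^2e_t^2/p_{\min}\le2\lambda^2e_t/p_{\min}$.

Let $P'$ be the trajectory law of a fictitious process that submits only blanks after the first failure. It is within $1/T$ of the true law. Let $P''$ draw each action from its $P'$-conditional law given the trajectory so far, and each transition from $p$. The chain rule and convexity give $\mathrm{KL}(P'\|P'')=O(\lambda B/p_{\min})$. Take $\lambda=c\,\nu^2p_{\min}/B$ for a small constant $c$ and apply Pinsker's inequality. ∎

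### 3.4 Lower bounds

**Result 6.** *The following bounds on the worst-case value of $\operatorname{Regret}_\infty(T)$ hold already for $S=A=2$ and $\Lambda=1$, with no restriction on the distortion.*

* *(i) Memory. Let $D=2$ and $1\le L\le T$. If the agent's memory is measured completely after every $L$-th step, the regret is $\Omega(\sqrt{T/L})$. Without quantum memory it is $\Omega(\sqrt T)$.*
* *(ii) Non-blank probes. Let $D=2$. If all probes are blank, the regret is $\Omega(\sqrt T)$. This remains true given $T$ extra free, unmeasured calls to $\mathcal Q_p$ or $\mathcal Q_p^\dagger$ on fresh blanks, with $(s,a)$ in superposition. In particular, any agent with zero distortion in all environments has regret $\Omega(\sqrt T)$.*
* *(iii) Dimension. For $D\ge4$, every agent has regret $\Omega(\sqrt{\min\{T,D\}})$.*

*Proof.* Let $\mathcal S=\{0,1\}$ and $r(s,a)=s$, and let action $a\in\{1,2\}$ lead to state $1$ with probability $\mu_a$ from either state. Then $h^*(s)=s$ and $\Delta(s,a)=\max_{a'}\mu_{a'}-\mu_a$.

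For (i) and (ii), let $U^\pm_{s,a}$ be the rotation by $\frac\pi4\pm(-1)^a\theta$. The two environments have different optimal actions, with gap $\sin2\theta$. Suppose the laws $P^\pm$ of the agent's classical record satisfy $\sum_x\sqrt{P^+(x)P^-(x)}\ge\frac12$. Their total variation distance is then at most $\sqrt3/2$. Averaged over the two environments, every action is wrong with constant probability, so the regret is $\Omega(T\theta)$.

(i) Condition on the record before a block of at most $L$ steps, and purify the block. The two oracles differ by at most $2\theta$ in operator norm. By the hybrid argument [28], the final states are within distance $2L\theta$, so their overlap is at least $1-2L^2\theta^2$. Measurement cannot decrease fidelity. Multiplying over at most $2T/L$ blocks gives $\sum_x\sqrt{P^+(x)P^-(x)}\ge1-4TL\theta^2$. Take $\theta=(8TL)^{-1/2}$.

(ii) For all $(s,a)$ we have $\langle\bar0|(U^+_{s,a})^\dagger U^-_{s,a}|\bar0\rangle=\cos2\theta$, and likewise for the inverses. Each call on a fresh blank therefore multiplies the overlap of the purified states by $\cos2\theta$. After $2T$ calls the overlap is at least $1-4T\theta^2$. Take $\theta=(8T)^{-1/2}$.

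For the last claim, consider environments with all transition probabilities in $(0,1)$. If all earlier probes were blank, the state $\varrho$ of the next probe given the classical past does not depend on the environment. Zero distortion gives $\operatorname{tr}(\Pi\varrho)=\langle\bar0|\Pi|\bar0\rangle$ for a dense set of rank-one projectors $\Pi$. So $\varrho$ is blank, and by induction all probes are.

(iii) Let $n=\min\{T,\lfloor D/2\rfloor\}$, and fix an orthonormal basis $(v_k)$ with $|\bar0\rangle=(2n)^{-1/2}\sum_{k\le2n}v_k$. Action $1$ is known and has $\mu_1=\frac12$. Action $2$ measures in this basis and outputs $x_k$ on result $k$, where the $x_k$ are independent fair bits fixed in advance. Even if the agent is told $k$, each step reveals at most one bit.

After $n$ steps, reveal further bits until exactly $n$ of $x_1,\dots,x_{2n}$ are known. Let $X$ and $X'$ be the sums of $x_k-\frac12$ over the known and the unknown ones. Each is distributed as a sum of $n$ independent fair variables in $\{\pm\frac12\}$, and $X'$ is independent of the record. Since $\mu_2-\mu_1=(X+X')/(2n)$, each of the first $n$ actions has expected gap at least $\mathbb E(X'-|X|)^+/(2n)=\Omega(1/\sqrt n)$. ∎

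Part (iii) is an elementary analogue, for our model, of the dimension barrier of Tang and Wright [13]. All three arguments bound each step separately, so they also apply to $H=2$ and, up to a factor $\gamma$, to the discounted regret.

Logarithmic growth in $T$ is unavoidable too. Liu, Li, and Lui [11] prove that $A$-armed bandits with two-qubit Bernoulli oracles have worst-case expected regret $\Omega(A\log(1+T/A))$, even given inverses. On the $A$-action version of the MDPs above with $D=4$, any agent in our model is such a bandit algorithm.

## 4 Conclusions and future work

Polylogarithmic regret in RL requires no simulator, no inverse oracle, and no superposition of trajectories. It suffices to entangle the inputs of the environment's ordinary, measured transitions with one qubit. For fixed $S$, $A$, and $D$, that qubit separates $O(\log^2T)$ regret from $\Omega(\sqrt T)$ within a single model.

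The advantage has limits. By Result 6, it needs a long-lived memory, and it disappears if the oracle acts on a register of dimension comparable to $T$, as for a classical program with a long random seed. We have not determined the optimal exponents of $S$, $A$, and $D$, or closed the gap between $\log T$ and $\log^2T$. It is also open whether the rate $\sqrt{T/L}$ of Result 6(i) can be attained in general MDPs.

## Appendix A: Quantum algorithm for low-distortion estimation

In this appendix we prove Result 1. Throughout, $\kappa\le\frac1{12}$ is a sufficiently small positive absolute constant. The letter $C$ denotes absolute constants that do not depend on $\kappa$, whereas $O(\cdot)$ may hide powers of $1/\kappa$. We use two standard facts.

**Fact 2** (from McDiarmid's inequality). *The average of $m$ i.i.d. random vectors of Euclidean norm at most $R$ is within $R(1+\sqrt{2\ln(1/\delta)})/\sqrt m$ of its mean with probability at least $1-\delta$.*

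**Fact 3** (Bonami's lemma [29, Chapter 9]). *A real polynomial $f$ of degree at most $2$ in independent uniform signs satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$.*

Applied to the real and imaginary parts, Fact 3 gives $\||f|^2\|_{L^2}\le9\|f\|_{L^2}^2$ for complex $f$.

### A.1 Frames and weighted norms

A *frame* is a unitary $\Phi$ on $\mathbb C^D$ together with a partition of $[D]$ into possibly empty blocks indexed by $j\in\mathcal S$. Let $d_j$ be the size of block $j$ and $P_j$ its coordinate projector. The frame represents the guess $\Phi P_j\Phi^\dagger$ for $\Pi_j$, and its estimate of $p$ is
$$\widehat p_j:=\|P_j\Phi^\dagger|\bar0\rangle\|_2^2 .$$
We split a matrix as $X=X_{\rm d}+X_{\rm o}$, its block-diagonal and off-block-diagonal parts.

For $q\in\mathbb R_{\ge0}^{\mathcal S}$ and $\eta>0$, define the *weight matrix*
$$M(q,\eta):=\sum_{j:\,d_j>0}\Big(1+\frac{q_j}{d_j\eta}\Big)P_j .$$
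Given a weight matrix $M$, write $\widetilde X:=M^{1/2}XM^{1/2}$ and $\|X\|_M:=\|\widetilde X\|_2$. This norm is invariant under adjoints and does not increase when entries are set to zero. If $M'\preceq cM$, then $\|X\|_{M'}\le c\|X\|_M$. Since $M\succeq I$ and $\widetilde{XY}=\widetilde XM^{-1}\widetilde Y$, we also have
$$\|XY\|_M\le\|X\|_M\|Y\|_M,\qquad|\operatorname{tr}\widetilde{XY}|\le\|X\|_M\|Y\|_M .\tag{3}$$

A frame is *$\eta$-good* if there is a unitary $W$ with
$$\Phi^\dagger\Pi_j\Phi=W^\dagger P_jW\quad\forall j,\qquad\|W-I\|_{M(p,\eta)}\le\kappa .\tag{4}$$
The probe $\Phi y$ then gives outcome $j$ with probability $\|P_jWy\|_2^2$.

**Lemma 4.** *If $\|W-I\|_M\le\rho\le1$, then for every vector $y$,*
$$\sum_j\big|\|P_jWy\|_2^2-\|P_jy\|_2^2\big|\le3\rho\,\|M^{-1/2}y\|_2^2 .$$
*In particular, an $\eta$-good frame has $\|\widehat p-p\|_1\le3\kappa D\eta$.*

*Proof.* Let $E=W-I$. For suitable signs in $Z=\sum_j\pm P_j$, the left side equals $\langle y|E^\dagger Z+ZE+E^\dagger ZE|y\rangle$. Multiplication by $Z$ preserves $\|\cdot\|_M$, so by (3) this matrix has $M$-norm at most $2\rho+\rho^2$. This proves the inequality.

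For the second claim, apply it with $M=M(p,\eta)$, the unitary $W^\dagger$, and $y=W\Phi^\dagger|\bar0\rangle$. Here $\|P_jy\|_2^2=p_j$ and $\|P_jW^\dagger y\|_2^2=\widehat p_j$. Moreover,
$$\|M^{-1/2}y\|_2^2=\sum_{j:\,d_j>0}\frac{p_j}{1+p_j/(d_j\eta)}\le\sum_jd_j\eta=D\eta .\qquad∎$$

### A.2 The initial round

Round $0$ is ordinary tomography by linear inversion and rounding (compare [19]).

**Lemma 5.** *With $O(D^4\log\frac D\delta)$ uses and no quantum memory, one can compute a frame that is $1$-good with probability at least $1-\delta$.*

*Proof.* Submit each of the $D^2$ states $|k\rangle$, $(|k\rangle+|l\rangle)/\sqrt2$, and $(|k\rangle+i|l\rangle)/\sqrt2$, where $k<l$, a total of $O(D^2\log\frac D\delta)$ times. By Fact 2, with probability $1-\delta$ all empirical outcome distributions have Euclidean error at most $\kappa/(32D)$. By polarisation, each vector $(\langle k|\Pi_j|l\rangle)_j$ is a combination of at most four outcome distributions, with coefficients of modulus at most $1$. We obtain Hermitian matrices $\widehat\Pi_j$ with $\sum_j\|\widehat\Pi_j-\Pi_j\|_2^2\le(\kappa/8)^2$.

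Let $R_j$ be an orthogonal projector closest to $\widehat\Pi_j$. Then $\sum_j\|R_j-\Pi_j\|_2^2\le(\kappa/4)^2<1$, so $R_j$ and $\Pi_j$ have the same rank $d_j$. (If the computed ranks do not sum to $D$, output any frame.) Let $\Phi_0$ be a square matrix whose $j$-th block of columns is an orthonormal basis of the range of $R_j$. Output a unitary $\Phi$ closest to $\Phi_0$.

Let $\vartheta_i$ be the principal angles between the ranges of $R_j$ and $\Pi_j$. The range of $\Pi_j$ has an orthonormal basis whose squared distance from the $j$-th block of $\Phi_0$ is
$$2\sum_i(1-\cos\vartheta_i)\le2\sum_i\sin^2\vartheta_i=\|R_j-\Pi_j\|_2^2 .$$
These bases form a unitary $\Phi_*$ with $\Pi_j=\Phi_*P_j\Phi_*^\dagger$ and $\|\Phi_*-\Phi_0\|_2\le\kappa/4$. Hence $W:=\Phi_*^\dagger\Phi$ has $\|W-I\|_2\le\kappa/2$. Since $M(p,1)\preceq2I$, it satisfies (4). ∎

### A.3 Halving the error

---

**Algorithm 2: One round with one qubit**

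**Input:** a frame $\Phi$ with estimate $\widehat p$, and parameters $\eta\le1$ and $\delta$.

1. Submit $\lceil C\eta^{-1}\log\frac D\delta\rceil$ blanks and let $\bar p_j$ be the outcome frequencies. Let $q_j$ be the point closest to $\widehat p_j$ in the interval $I_j:=\{x\ge0:|\bar p_j-x|\le(x+\eta)/10\}$.
2. Set $M:=M(q,\eta)$, $n:=\lceil\operatorname{tr}M\rceil$, and $\alpha:=n/\operatorname{tr}M\in[1,2]$.
3. Repeat $m=\lceil C\kappa^{-4}D^2\log\frac1\delta\rceil$ times:
   * Draw $\xi\in\{(\pm1\pm i)/\sqrt2\}^D$ and $\zeta\in\{\pm1\}^{\mathcal S}$ uniformly. Set $\psi:=M^{1/2}\xi/\sqrt{\operatorname{tr}M}$ and $Z:=\sum_j\zeta_jP_j$. Prepare the memory qubit in $|+\rangle$.
   * For $n$ uses, submit $\Phi\psi$ controlled on the qubit being $|0\rangle$, and $\Phi Z\psi$ controlled on it being $|1\rangle$. On outcome $j$, apply $\operatorname{diag}(1,\zeta_j)$ to the qubit.
   * Measure the Pauli-$Y$ observable of the qubit, with result $Y\in\{\pm1\}$. Record the Hermitian matrix $X:=Y\,(\xi\xi^\dagger)_{\rm o}$.
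4. Let $\overline X$ be the average of the recorded matrices, and set $\widehat G:=(i\alpha)^{-1}M^{-1/2}\overline XM^{-1/2}$.

**Output:** the frame $\Phi e^{-\widehat G}$, with the same partition.

---

The matrix $\widehat G$ is anti-Hermitian, so the output is always a frame.

**Theorem 6.** *Algorithm 2 always makes at least $1/\eta$ and at most $O(D^2(D+\eta^{-1})\log\frac D\delta)$ uses. Suppose its input is $\eta$-good. With probability at least $1-\delta/2$, step 1 gives $p_j\in I_j$ for all $j$. In that case every use has distortion at most $3D\eta$, and the output is $(\eta/2)$-good with conditional probability at least $1-\delta/2$.*

*Proof.* Every $x\in I_j$ satisfies
$$\tfrac{10}{11}(\bar p_j+\eta)\le x+\eta\le\tfrac{10}9(\bar p_j+\eta).\tag{5}$$
Hence $\operatorname{tr}M\le D+\sum_jq_j/\eta=O(D+\eta^{-1})$, which bounds the number of uses.

Bernstein's inequality and a union bound give $p_j\in I_j$ for all $j$ with probability $1-\delta/2$. Fix such a result of step 1. Then $|q_j-p_j|\le|\widehat p_j-p_j|$, so Lemma 4 gives $\|q-p\|_1\le3\kappa D\eta$. By (5), $\frac12M(p,\eta)\preceq M\preceq2M(p,\eta)$. With $W$ as in (4) and $E:=W-I$, we therefore have
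$$\|E\|_M\le\rho:=2\kappa .$$

**Distortion.** Whatever the state of the memory qubit, the reduced state of a probe in step 3 is a mixture of $\Phi\psi$ and $\Phi Z\psi$. It suffices to treat these two states. Let $y\in\{\psi,Z\psi\}$ and $v_j:=q_j+d_j\eta$. Empty blocks have $p_j=\widehat p_j=q_j=0$, so
$$\|v-p\|_1\le(1+3\kappa)D\eta,\qquad\|v\|_1=\eta\operatorname{tr}M\ge1,\qquad\|P_jy\|_2^2=v_j/\|v\|_1 .$$
Normalising $v$ moves it by $\|v\|_1-1\le\|v-p\|_1$. Also $\|M^{-1/2}y\|_2^2=D/\operatorname{tr}M\le D\eta$. By Lemma 4, the outcome law of $\Phi y$ is within
$$2(1+3\kappa)D\eta+3\rho D\eta\le3D\eta$$
of $p$. The blanks in step 1 have no distortion.

**The phase of the qubit.** Fix $\xi$ and $\zeta$, and let $\sigma$ be the density matrix of the qubit, averaged over the outcomes. One use, together with its correction, multiplies $\langle1|\sigma|0\rangle$ by
$$z:=\sum_j\zeta_j\langle\psi|\Phi^\dagger\Pi_j\Phi Z|\psi\rangle=\langle\psi|W^\dagger ZWZ|\psi\rangle .$$
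Thus $|z|\le1$ and $\mathbb E[Y|\xi,\zeta]=\operatorname{Im}z^n$. Note that $W^\dagger$ appears here although the oracle is never inverted.

Put $K:=ZEZ-E$. This matrix has zero diagonal, and $\|K\|_M\le2\rho$. Since $W^\dagger ZWZ=I+W^\dagger K$,
$$z=1+\frac{\omega_1+\omega_2}{\operatorname{tr}M},\qquad\omega_1:=\langle\xi|\widetilde K|\xi\rangle,\qquad\omega_2:=\langle\xi|\widetilde{E^\dagger K}|\xi\rangle .$$
Because $\mathbb E\xi_k=\mathbb E\xi_k^2=0$, the functions $\bar\xi_k\xi_l$ with $k\ne l$ are orthonormal and have mean zero. Every matrix $N$ therefore satisfies $\mathbb E|\langle\xi|N|\xi\rangle|^2\le|\operatorname{tr}N|^2+\|N\|_2^2$. With (3), this gives, for every $\zeta$,
$$\|\omega_1\|_{L^2}\le2\rho,\qquad\|\omega_2\|_{L^2}\le3\rho^2 .$$
Since $|z|\le1$,
$$|z^n-1-n(z-1)|\le\tbinom n2|z-1|^2\le2|\omega_1+\omega_2|^2 .$$
By Fact 3, the right side has $L^2$-norm at most $C\rho^2$. Hence, for every $\zeta$,
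$$\|\operatorname{Im}z^n-\alpha\operatorname{Im}\omega_1\|_{L^2}\le C\rho^2 .\tag{6}$$

**The estimator.** Let $G:=(E-E^\dagger)/2$. Averaging over $\zeta$ gives $\mathbb E_\zeta K=-E_{\rm o}$, and so
$$\mathbb E_\zeta\operatorname{Im}\omega_1=-\operatorname{Im}\langle\xi|\widetilde E_{\rm o}|\xi\rangle=i\langle\xi|\widetilde G_{\rm o}|\xi\rangle .$$
By (6), the function $\mathbb E[Y|\xi]$ is within $C\rho^2$ of $i\alpha\langle\xi|\widetilde G_{\rm o}|\xi\rangle$ in $L^2$. For $k$ and $l$ in different blocks, $\mathbb EX_{kl}=\mathbb E[Y\xi_k\bar\xi_l]$ is the coefficient of $\bar\xi_k\xi_l$ in $\mathbb E[Y|\xi]$. Bessel's inequality then yields
$$\|\mathbb EX-i\alpha\widetilde G_{\rm o}\|_2\le C\rho^2 .$$
The recorded matrices are i.i.d. and have $\|X\|_2\le D$. By Fact 2, $\|\overline X-\mathbb EX\|_2\le\rho^2$ with probability $1-\delta/2$. In that case
$$\|\widehat G-G_{\rm o}\|_M\le C\rho^2 .\tag{7}$$

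**The new frame.** Let $W':=e^{-G_{\rm d}}We^{-\widehat G}$. The unitary $e^{-G_{\rm d}}$ commutes with every $P_j$, so $W'$ satisfies the first condition of (4) for the frame $\Phi e^{-\widehat G}$.

Unitarity of $W$ gives $W=I+G-\frac12E^\dagger E$. By (3), $\|e^N-I-N\|_M\le\|N\|_M^2$ whenever $\|N\|_M\le1$. For small $\kappa$, the matrices $G$, $G_{\rm d}$, and $\widehat G$ all have $M$-norm at most $2\rho$. Expanding the product and using (3) and (7),
$$\|W'-I\|_M\le\|G-G_{\rm d}-\widehat G\|_M+C\rho^2\le C\rho^2 .$$
Finally, $M(p,\eta/2)\preceq2M(p,\eta)\preceq4M$. Therefore $\|W'-I\|_{M(p,\eta/2)}\le16C\kappa^2$, which is at most $\kappa$ for sufficiently small $\kappa$. ∎

### A.4 Proof of Result 1

Round $0$ runs Lemma 5 while holding an arbitrary probability vector $\widehat p$. Round $\ell\ge1$ runs Algorithm 2 with $\eta=2^{1-\ell}$, so that $\varepsilon_\ell=\min\{2,3D\eta\}$. Round $\ell$ *fails* after step 1 if some $p_j\notin I_j$, and at its end if its output is not $2^{-\ell}$-good.

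Property (a) follows from Lemma 5 and Theorem 6, because $(D+\eta^{-1})\varepsilon_\ell\le5D$. Property (b) follows from Lemmas 4 and 5 and Theorem 6. In round $0$ its two bounds are trivial, since $\varepsilon_0=2$.

For (c), round $0$ uses no qubit, so its dummy version just discards the output. In later rounds, between its preparation and its measurement, the qubit acts only as a control and undergoes only diagonal gates. The results $Y$ are not used before step 4. The law of the outcome sequence is therefore unchanged if the qubit is measured in the computational basis immediately after each preparation. Equivalently, the qubit can be replaced by a fresh fair coin in each repetition. This replacement, with step 4 omitted, is the dummy round. It makes the same number of uses and submits only blanks, $\Phi\psi$, and $\Phi Z\psi$, so the bounds on length and distortion still hold. ∎
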